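# Exact almost sure rates for stochastic approximation with undamped Nesterov momentum at a sharp minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed supermartingale lemmas for stochastic approximation with Nesterov momentum require the momentum to stay bounded away from one. We determine how far this restriction can be lifted at a sharp minimum. The objective is convex and Lipschitz with sharpness constant $\mu$, and the part treated by subgradient steps is regular away from the minimizer. The noise is a bounded martingale difference of variance at most $\sigma^2<\mu^2$, and the step sizes are $ak^{-p}$. For every adapted momentum sequence in $[0,1]$, including the constant one, the iterates converge almost surely at the rate
$$k^{p_*-p+o(1)},\qquad p_*=\frac{2\sigma^2}{3\mu^2-\sigma^2},$$
provided that $p_*<p<3/4$ without constraints, or $p_*<p<1$ on a compact set. One-dimensional examples show that the rate exponent, the bound on the momentum and both ranges of $p$ are optimal in this class. The endpoints $p=p_*$ and, without constraints, $p=3/4$ are left open.

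## 1 Introduction

Nesterov momentum is a standard addition to the stochastic approximation method of Robbins and Monro [1]. Its analysis usually relies on friction: a momentum parameter below one removes a fraction of the velocity at each step, and old noise is forgotten. This paper studies what happens when the friction is removed and the noise persists.

### 1.1 Stochastic approximation at a sharp minimum

We minimize $f=h+r$ over a convex set $C\subset\mathbb R^n$. The function $h$ is accessed through noisy subgradients, and $r$ through its proximal map. A minimizer $x^*$ is *sharp* if
$$f(x)-f(x^*)\ge\mu\|x-x^*\|\qquad(x\in C)$$
for some $\mu>0$. This property is common in nonsmooth problems, such as consistent least absolute deviation regression.

### 1.2 Stochastic approximation with momentum close to one

The iteration is
$$
\begin{aligned}
\textbf{(Step 1)}\quad&x_k=v_k+\theta_k(v_k-v_{k-1}),\\
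\textbf{(Step 2)}\quad&v_{k+1}=\operatorname*{argmin}_{v\in C}\Big\{r(v)+\langle h'(x_k)+\varepsilon_k,v\rangle+\tfrac1{2\alpha_k}\|v-x_k\|^2\Big\},
\end{aligned}\tag{1}
$$
where $h'$ is a measurable selection of $\partial h$ and $\varepsilon_k$ is the noise. For $r=0$ this is the projected stochastic subgradient method with momentum. For $h=0$ it is a proximal Robbins–Monro method with samples $r(v)+\langle\varepsilon_k,v\rangle$.

Zhang [2] develops delayed versions of the Robbins–Siegmund lemma [3] for these methods, assuming $\theta_k\le d<1$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The supermartingale in [2] has weights $\sum_{j\ge k}\theta_k\cdots\theta_j$, which are infinite when $\theta_k\equiv1$. For smooth objectives and fixed momentum, almost sure rates and sharp step size conditions appear in [4] and [5].

Momentum tending to one is treated in [6, 7, 8] for smooth objectives and in [9] for nonsmooth ones. Roughly speaking, these works compensate by making $\alpha_k/(1-\theta_k)$ tend to zero. For example, [9] pairs Nesterov's schedule with $\alpha_k\asymp k^{-3/2}$.

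The closest result known to us is that of Gupta, Siegel and Wojtowytsch [10]. They allow $\theta_k=k/(k+3)$ and a constant step on smooth convex problems, if the noise is smaller than the gradient in mean square. Our condition $\sigma<\mu$ is the counterpart of theirs. Their noise vanishes at the solution and ours need not, which is the source of the exponent $p_*$.

Several ideas are borrowed. The extra damping caused by evaluating the gradient at the extrapolated point is known for smooth functions [11]. Power test functions for critical processes go back to Lamperti [12]. Hairer [13] used energies with averaging correctors to obtain noise-dependent tail exponents for an oscillator without friction. Finally, our scalar example with a constant step is a double-loop sigma–delta modulator, whose parabolic orbits are classical [14].

### 1.3 Our contributions

- **A supermartingale convergence lemma without friction.** Lemma 1 replaces the delayed inequality of [2] by an energy inequality and a virial inequality.

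- **Almost sure convergence for all momenta in $[0,1]$.** Under the hypotheses in the abstract, stated precisely in Assumption 2, Theorem 4 gives the rate $k^{p_*-p+o(1)}$ in every dimension. The ratio $\alpha_k/(1-\theta_k)$ may be infinite.

- **Matching lower bounds.** For $f(x)=\mu|x|$, Theorem 7 gives a martingale noise that attains this exponent and prevents convergence for $p<p_*$. For an i.i.d. noise it gives the same obstruction, and the exact rate on the event of convergence, with $\mu^2$ replaced by $2\mu^2$. Theorem 8 shows that the upper limits on $p$ and $\theta_k$ cannot be raised.

Section 2 proves the supermartingale lemma and Section 3 applies it. Sections 4 and 5 contain the examples. No result of [2] is used in the proofs.

## 2 A supermartingale convergence lemma without friction

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ for a filtration $(\mathcal F_k)$. Constants $c$ may change from line to line and do not depend on $k$ or on the small parameter $\eta$. Dependence on $\eta$ is marked by a subscript.

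We use the following form of the Robbins–Siegmund lemma [3]. If $W_k,a_k\ge0$ are adapted and $\mathbb E_kW_{k+1}\le W_k-a_k+b_k$ with summable constants $b_k\ge0$, then almost surely $W_k$ converges and $\sum a_k<\infty$.

In the next assumption, $T_k$ and $P_k$ stand for kinetic and potential energy. Inequality (3) expresses that, on average, at most one third of the energy is kinetic.

**Assumption 1.** Let $p\in(0,1)$, $\gamma>0$ and $\sigma\ge0$. The sequences $T_k,P_k\ge0$ are adapted, and $E_k=T_k+P_k$.

(a) Almost surely $E_{k+1}\le c(E_k+1)$ and $E_k/k^2\to0$.

(b) For every small $\eta>0$ there are constants $K\ge1\ge\delta>0$, adapted variables $\chi_k\in[0,K]$ and $J_k$ with $|J_k|\le cE_k^{3/2}$, and $\mathcal F_{k+1}$-measurable variables $D_k\ge0$, $m_k$, $\tilde m_k$ with the following properties. On $\{K\le E_k\le k^2/K\}$,
$$\mathbb E_km_k=\mathbb E_k\tilde m_k=0,\quad |m_k|\le c\sqrt{E_k},\quad|\tilde m_k|\le cE_k,\quad\mathbb E_km_k^2\le2\sigma^2T_k+c\sqrt{E_k},$$
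and
$$E_{k+1}+\chi_{k+1}\le E_k+\chi_k+m_k-\gamma+\eta+\frac pk(2T_k+P_k)-D_k,\tag{2}$$
$$J_{k+1}\ge J_k+\tilde m_k+2T_k-P_k-\eta E_k-(K\sqrt{E_k}+\Lambda_k)(1+D_k).\tag{3}$$
Here $\Lambda_k=\eta E_k$ if $E_k\le\delta k^p$, and $\Lambda_k=Kk^p$ otherwise.

**Lemma 1.** *Let Assumption 1 hold with $p>p_*:=\sigma^2/(\sigma^2+3\gamma)$. Suppose that $p<3/4$ or that $P_k\le ck^p$ for all $k$. Then for every $\lambda>p_*$, almost surely $E_k\le k^\lambda$ for all large $k$.*

*Proof.* In each step we first take $\eta$ small and then a level $H$ large. The symbol $o(1)$ refers to $H\to\infty$.

*Step 1: the energy returns to a bounded set.* Put $\beta=1/4$ if $p<3/4$, and $\beta=p$ otherwise. Define
$$Z_k=E_k+\chi_k-\frac{\beta}{k-1}J_k,\qquad\mathcal R_k=\{H\le E_k\le k^2/H\}.$$
On $\mathcal R_k$ we have $k\ge H$ and $\sqrt{E_k}/k\le H^{-1/2}$. Consequently
$$Z_k=(1+o(1))E_k,\qquad \frac{|J_k|}{k^2}=o\Big(\frac{E_k}k\Big),\qquad \frac{K\sqrt{E_k}+\Lambda_k}{k}=o(1).$$
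Also $Z_{k+1}\ge0$, by (a). Moreover,
$$\frac1k\big[2(p-\beta)T_k+(p+\beta)P_k\big]\le\frac qkE_k+o(1),$$
where $q=p+1/4<1$ in the first case and $q=0$ in the second.

Subtract $\beta/k$ times (3) from (2). The coefficient of $D_k$ is negative, so on $\mathcal R_k$
$$\mathbb E_kZ_{k+1}\le Z_k+\frac{q+\eta+o(1)}kE_k-\gamma+\eta+o(1)\le\frac{k+1}kZ_k-\frac\gamma2.$$
Apply the Robbins–Siegmund lemma to $Z_k/k$, started at any fixed time and stopped when $\mathcal R_k$ first fails. Since $\sum1/k=\infty$, this stopping time is almost surely finite. As $E_k=o(k^2)$, it follows that $E_k<H$ infinitely often.

*Step 2: high excursions are rare.* We may assume $\lambda<p$. Choose $s$ with $1/\lambda<s<1/p_*$, where $1/0=\infty$. Then $s>1$ and
$$\kappa:=(s-1)\sigma^2/3<\gamma.$$
Put $e_k=E_k+\chi_k$ and $Y_k=e_k^2-2\kappa J_k$. We work on $\{H\le E_k\le k^\lambda\}$. There (b) applies, $K\sqrt{E_k}+\Lambda_k\le2\eta E_k$, and $p(2T_k+P_k)/k\le\eta$.

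Let $\bar e=e_k+m_k-\gamma+2\eta$. By (2), $0\le e_{k+1}\le\bar e-D_k$. Since $\bar e\ge E_k/2$, we get $e_{k+1}^2\le\bar e^2-E_kD_k/2$. If $8\kappa\eta\le1$, combining this with (3) eliminates $D_k$:
$$Y_{k+1}\le Y_k+\Delta,\qquad\Delta=\bar e^2-e_k^2-2\kappa(\tilde m_k+3T_k-E_k)+6\kappa\eta E_k.$$
Write $\nu=\mathbb E_km_k^2$. Then
$$Y_k=E_k^2+O_\eta(E_k^{3/2}),\qquad \Delta=2E_km_k+O_\eta(E_k),$$
$$\mathbb E_k\Delta=\nu-6\kappa T_k+2(\kappa-\gamma)E_k+O(\eta E_k)+O_\eta(1).$$
Taylor's formula gives
$$
\begin{aligned}
\frac{\mathbb E_k(Y_k+\Delta)^{s/2}-Y_k^{s/2}}{\frac s2Y_k^{s/2-1}}
&=\mathbb E_k\Delta+\frac{s-2}{4Y_k}\mathbb E_k\Delta^2+O_\eta(\sqrt{E_k})\\
&=(s-1)\nu-6\kappa T_k+2(\kappa-\gamma)E_k+O(\eta E_k)+O_\eta(\sqrt{E_k}).
\end{aligned}
$$
This is negative, because $(s-1)\nu\le6\kappa T_k+c\sqrt{E_k}$ and $\kappa<\gamma$. Thus $(Y_k)_+^{s/2}$ is a supermartingale while $H\le E_k\le k^\lambda$.

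Suppose an excursion begins at time $j$, meaning $E_{j-1}<H\le E_j$. By (a), $Y_j$ is bounded by a constant. By optional stopping, the probability that $E_k>k^\lambda$ occurs before $E_k<H$ is $O(j^{-\lambda s})$. This is summable in $j$. The Borel–Cantelli lemma and Step 1 finish the proof. ∎

## 3 Application in subgradient and proximal methods with Nesterov momentum

**Assumption 2.** The functions $h,r:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz. The set $C$ is $\mathbb R^n$ or is compact and convex, and $v_0,v_1\in C$ are fixed.

(a) The function $f=h+r$ has a sharp minimizer $x^*\in C$ with constant $\mu>0$.

(b) There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x\in\mathbb R^n$ and $v\in C\setminus\{x^*\}$,
$$\|h'(x)-h'(v)\|\le\omega\big(\|x-v\|/\|v-x^*\|\big).$$

(c) The noise $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E_k\varepsilon_k=0$, $\mathbb E_k\|\varepsilon_k\|^2\le\sigma^2$ and $\|\varepsilon_k\|\le M$.

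(d) The step size is $\alpha_k=ak^{-p}$ with $a,p>0$. The momentum $\theta_k\in[0,1]$ is $\mathcal F_k$-measurable.

Condition (b) places no restriction on $r$. It holds for $h=0$, and for continuously differentiable $h$ when $C$ is compact. It also holds when $h$ is a norm of $x-x^*$ that is continuously differentiable away from zero. An example is the least absolute deviation risk $\mathbb E|\langle\xi,x-x^*\rangle|$ for an integrable $\xi$ with a density.

### 3.1 Lemmas for the energy and the virial

In this subsection Assumption 2 holds, $p<1$ and $\sigma<\mu$. Normalize $x^*=0$ and $f(0)=0$. Put $d_k=v_k-v_{k-1}$ and $\rho_k=\alpha_k/\alpha_{k+1}\le1+p/k$. At step $k$ write
$$y=\frac{v_k}{\alpha_k},\qquad u=\frac{d_k}{\alpha_k},\qquad y'=\frac{v_{k+1}}{\alpha_k},\qquad u'=y'-y.$$
We verify Assumption 1 for
$$T_k=\tfrac12\|u\|^2,\qquad P_k=f(v_k)/\alpha_k,\qquad\gamma=\tfrac12(\mu^2-\sigma^2).$$
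Note that $\mu\|y\|\le P_k\le2L\|y\|$. Put also $T'=\frac12\|u'\|^2$, $P'=f(v_{k+1})/\alpha_k$ and $E'=T'+P'$. Then $E_{k+1}=\rho_k^2T'+\rho_kP'$.

With $N_C$ the normal cone, the optimality condition in (1) is
$$u'=\theta_ku-\varepsilon_k-w,\qquad w\in h'(x_k)+\partial r(v_{k+1})+N_C(v_{k+1}).$$
Let $z=h'(v_{k+1})-h'(x_k)$. Then $\|z\|\le2L$ and $w+z\in\partial f(v_{k+1})+N_C(v_{k+1})$. Sharpness gives $\|w+z\|\ge\mu$ whenever $v_{k+1}\neq0$.

For every $t>0$ there is $A(t)>0$ such that
$$\|z\|\le t(1+\|w\|)\qquad\text{if }\|y'\|>A(t).\tag{4}$$
This is trivial when $1+\|w\|\ge2L/t$. Otherwise (b) gives $\|z\|\le\omega\big((M+2L/t)/\|y'\|\big)$.

**Lemma 2.** *Assumption 1(a) holds. For every small $\eta>0$ there are $\eta_1>0$ and $K,\chi_k,m_k$ as in Assumption 1(b) such that (2) holds with*
$$D_k=\tfrac14(1-\theta_k^2)\|u\|^2+\eta_1\|w\|^2.$$

*Proof.* Convexity gives
$$h(v_k)\ge h(x_k)+\langle h'(x_k),v_k-x_k\rangle,\qquad h(v_{k+1})\le h(x_k)+\langle h'(v_{k+1}),v_{k+1}-x_k\rangle.$$
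Adding the subgradient inequalities for $r$ and $C$ at $v_{k+1}$, we obtain
$$P'-P_k\le\langle w,u'\rangle+\|z\|(M+\|w\|).$$
Expanding $\|u'+w\|^2=\|\theta_ku-\varepsilon_k\|^2$ now yields
$$E'\le E_k+m_k+\tfrac12\sigma^2-\tfrac12(1-\theta_k^2)\|u\|^2-\Big[\tfrac12\|w\|^2-\|z\|(M+\|w\|)\Big],\tag{5}$$
where
$$m_k=-\theta_k\langle u,\varepsilon_k\rangle+\tfrac12\big(\|\varepsilon_k\|^2-\mathbb E_k\|\varepsilon_k\|^2\big).$$
This $m_k$ has the required properties when $E_k\ge1$.

In particular $E'\le E_k+m_k+c$. Hence $E_{k+1}\le c(E_k+1)$, and $W_k=E_k/k^2$ satisfies
$$\mathbb E_kW_{k+1}\le(1+1/k)^{2p-2}W_k+ck^{-2}.$$
By the Robbins–Siegmund lemma, $W_k$ converges and $\sum W_k/k<\infty$. So $W_k\to0$, which proves Assumption 1(a).

Now let $K\le E_k\le k^2/K$. Since $|P'-P_k|\le2L\|u'\|\le c\sqrt{E_k}$, we have
$$2T'+P'=2E'-P'\le2T_k+P_k+c\sqrt{E_k}.$$
Therefore
$$E_{k+1}\le E'+\frac pk(2T_k+P_k)+cK^{-1/2}.$$

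Put $A=A(\eta_1)$. If $\|y'\|>A$, then (4) gives $\|w\|\ge\mu-c\eta_1$. For small $\eta_1\le1/8$, the bracket in (5) is then at least
$$(\tfrac12-c\eta_1)\|w\|^2-c\eta_1\ge2\eta_1\|w\|^2+\tfrac12\mu^2-\eta/3.$$
If $\|y'\|\le A$, the bracket is at least this last expression minus a constant $B>0$, because $\|z\|\le2L$. For large $K$ we conclude that
$$E_{k+1}\le E_k+m_k-\gamma+\frac{2\eta}3+\frac pk(2T_k+P_k)-2D_k+B\mathbf 1_{\{\|y'\|\le A\}}.$$

It remains to absorb the last term. At every step, the definition of $D_k$ gives
$$\|u'-u\|^2+\|w\|^2+(1-\theta_k)\|u\|^2\le c_\eta(1+D_k).\tag{6}$$
Call step $k$ a *fast pass* if $\|y'\|\le A$ and $\|u'\|\ge A'$, where $A'$ is chosen below. Set $\chi_1=B$. After a fast pass set $\chi_{k+1}=0$, and otherwise set $\chi_{k+1}=\min\{B,\chi_k+\eta/3+D_k\}$. Inequality (2) follows once we show that
$$\chi_{k+1}-\chi_k+B\mathbf 1_{\{\|y'\|\le A\}}\le\eta/3+D_k\qquad\text{when }E_k\ge K.\tag{7}$$
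This is clear if $\|y'\|>A$.

Suppose (7) fails at a fast pass. Then $\chi_k<B$, so there is a last earlier fast pass $i$, and
$$\sum_{l=i+1}^k(\eta/3+D_l)<B.$$
Thus $k-i<3B/\eta$ and $D_l<B$ for $i<l\le k$. By (6), $\|d_{l+1}-d_{i+1}\|\le c_\eta\alpha_i$ for these $l$, with $c_\eta$ independent of $A'$. Hence
$$2A\alpha_i\ge\|v_{k+1}-v_{i+1}\|\ge(k-i)(A'-c_\eta)\alpha_i.$$
This is impossible if $A'>2A+c_\eta$.

In the remaining case $\|y'\|\le A$ and $\|u'\|<A'$, so $P_k\le2L(A+A')$. For large $K$, the condition $E_k\ge K$ makes $\|u\|$ so large that (6) forces $D_k\ge2B$. Thus (7) holds. ∎

**Lemma 3.** *With the same $D_k$, and after enlarging $K$, there are $\delta,J_k,\tilde m_k$ as in Assumption 1(b) such that (3) holds.*

*Proof.* Let $\eta_2$ be a sufficiently small multiple of $\eta\eta_1$. Choose a smooth $\zeta:[0,\infty]\to[0,1]$ that vanishes near $0$, equals $1$ on $[\mu,\infty]$, and satisfies $|t\zeta'(t)|\le\eta_2$. A slowly increasing function of $\log t$ will do. Define
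$$G(y,u)=\zeta\big(\|u\|^2/\|y\|\big)\langle y,u\rangle,\qquad G(0,0)=0,\qquad J_k=G(y,u).$$
The function $G$ is smooth away from $(0,0)$, and $G(t^2y,tu)=t^3G(y,u)$ for $t>0$. Writing $\zeta$ for the value of the cutoff at $(y,u)$, we have
$$\nabla_yG=\zeta u+O(\eta_2\|u\|),\qquad\nabla_uG=\zeta y+O(\eta_2\|y\|),\qquad\|\nabla_uG\|\le c_\eta\|u\|^2.\tag{8}$$
The last bound holds because $\zeta$ vanishes near $0$. The variables $J_k$ and $\tilde m_k=-\langle\nabla_uG,\varepsilon_k\rangle$ satisfy the required bounds.

Work on $\{K\le E_k\le k^2/K\}$, and call a term *negligible* if it is $O_\eta(\sqrt{E_k}(1+D_k))$. The point $(y/E_k,u/\sqrt{E_k})$ lies in a fixed compact set avoiding the origin. The point $(y'/E_k,u'/\sqrt{E_k})$ lies in a fixed bounded set. By (6), their squared distance is $O_\eta((1+D_k)/E_k)$. Taylor's formula and homogeneity therefore give, up to a negligible term,
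$$G(y',u')-G(y,u)=\langle\nabla_yG,u'\rangle-(1-\theta_k)\langle\nabla_uG,u\rangle+\tilde m_k-\langle\nabla_uG,w\rangle.$$
By (6) and (8), again up to negligible terms, the right side equals
$$\tilde m_k+\zeta\big(2T_k-\langle y',w\rangle\big)+O(\eta_2E_k)+O(\eta_2\|y\|\|w\|).$$

We next bound $\langle y',w\rangle$. For $v\in C$, $g\in\partial f(v)$ and $g_C\in N_C(v)$,
$$\langle g,v\rangle\le f(2v)-f(v),\qquad\langle g_C,v\rangle\le\|g_C\|\operatorname{dist}(2v,C).$$
Let $\psi(v)=f(2v)-2f(v)+\operatorname{dist}(2v,C)\ge0$. Apply these inequalities to $w+z$, and apply (4) with $t=\eta_2$ to $z$. This gives
$$\langle y',w\rangle\le P'+c(1+\|w\|)\frac{\eta_2\|v_{k+1}\|+\psi(v_{k+1})}{\alpha_k}+c_\eta.$$
Since $f$ and $\psi$ are Lipschitz, replacing $v_{k+1}$ by $v_k$ and $P'$ by $P_k$ costs a negligible term.

If $\zeta<1$, then $2T_k<\mu\|y\|\le P_k$. So $\zeta(2T_k-P_k)\ge2T_k-P_k$ in all cases. Finally, (8) gives
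$$J_{k+1}=G(\rho_ky',\rho_ku')=G(y',u')+O(E_k^{3/2}/k).$$
Altogether, with $\Theta_k=(\eta_2\|v_k\|+\psi(v_k))/\alpha_k$,
$$J_{k+1}\ge J_k+\tilde m_k+2T_k-P_k-c(\eta_2+K^{-1/2})E_k-c\,\Theta_k(1+\|w\|)-c_\eta\sqrt{E_k}(1+D_k).$$

If $\varphi$ is convex and Lipschitz with $\varphi(0)=0$, the quotients $\varphi(te)/t$ are bounded, monotone in $t$ and equi-Lipschitz in the unit vector $e$. They therefore converge uniformly as $t\to0$ and as $t\to\infty$. Apply this to $f$ and $\operatorname{dist}(\cdot,C)$. It shows that $\psi(v)=o(\|v\|)$ as $v\to0$ in $C$, and also as $\|v\|\to\infty$ when $C=\mathbb R^n$.

Using $1+\|w\|\le2(1+D_k)/\eta_1$, we distinguish three cases.

- If $E_k\le\delta k^p$ with $\delta$ small, then $\|v_k\|\le a\delta/\mu$ and $\Theta_k\le2\eta_2E_k/\mu$. Hence $c\,\Theta_k(1+\|w\|)\le\eta E_k(1+D_k)$.
- If $E_k>\delta k^p$ and $C$ is compact, then $\Theta_k\le ck^p$.
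- If $E_k>\delta k^p$ and $C=\mathbb R^n$, then $\|w\|\le2L$ and $\Theta_k\le2\eta_2E_k/\mu+c_\eta k^p$.

In each case (3) follows for large $K$. ∎

### 3.2 Almost sure convergence

**Theorem 4.** *Let Assumption 2 hold with $\sigma<\mu$, and put $p_*=2\sigma^2/(3\mu^2-\sigma^2)$. Suppose that $C=\mathbb R^n$ and $p_*<p<3/4$, or that $C$ is compact and $p_*<p<1$. Then almost surely $v_k\to x^*$, $x_k\to x^*$, and*
$$\limsup_{k\to\infty}\frac{\log\|v_k-x^*\|}{\log k}\le p_*-p.\tag{9}$$

*Proof.* Lemmas 2 and 3 verify Assumption 1, and $\sigma^2/(\sigma^2+3\gamma)=p_*$. If $C$ is compact, then $P_k\le ck^p$. Apply Lemma 1 and the bounds $\|v_k-x^*\|\le\alpha_kE_k/\mu$ and $\|x_k-v_k\|\le\alpha_k\sqrt{2E_k}$. ∎

**Remark.** On a compact set, the theorem covers every Robbins–Monro exponent $p\in(1/2,1)$ when $\sigma^2\le\frac35\mu^2$. Without constraints, its range of exponents is nonempty when $\sigma^2<\frac9{11}\mu^2$.

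## 4 A matching lower bound for the stochastic subgradient method

Take $n=1$, $r=0$ and $h(x)=\mu|x|$, with $h'(0)=\mu$. Let the momentum be deterministic, with
$$\theta_k\in[0,1],\qquad1-\theta_k=O(1/k).\tag{10}$$
This includes $\theta_k\equiv1$ and $\theta_k=k/(k+3)$. Fix $\sigma>0$ and $M=2\max\{\mu,\sigma\}$. Let $\xi_k$ be i.i.d., equal to each of $\pm M$ with probability $\sigma^2/(2M^2)$ and to $0$ otherwise.

Dividing $h$ and the noise by $\mu$, and multiplying $a$ by $\mu$, leaves the iterates unchanged. In the construction and the proofs we therefore take $\mu=1$. Put
$$X_k=\frac{x_k}{\alpha_k},\qquad U_k=\frac{x_k-v_k}{\alpha_k},\qquad S_k=h'(x_k)\in\{\pm1\},\qquad g_k=S_k+\varepsilon_k.$$
When the projection is inactive,
$$U_{k+1}=\rho_k\theta_{k+1}(U_k-g_k),\qquad X_{k+1}=\rho_k(X_k-g_k)+U_{k+1}.\tag{11}$$
Call $k$ a *crossing* if $S_k\ne S_{k-1}$. Define
$$I_k=\tfrac12\big(S_kU_k-\tfrac32\big)^2+|X_k|,\qquad R_k=\sqrt{2I_k},\qquad Q_k=S_kU_k-\tfrac32+R_k.$$
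With no noise and $\rho_k=\theta_k=1$, the orbit follows a parabola between crossings. Along it $I_k$ is constant, and $Q_k$ is the time left until the parabola reaches zero.

We consider two noises, labelled by $\ell$. Both satisfy Assumption 2(c).

- **Independent noise ($\ell=2$).** Set $\varepsilon_k=\xi_k$. This corresponds to the convex samples $\mu|x|+\xi x$.
- **Gated noise ($\ell=1$).** Let $j\le k$ be the latest crossing and $R=R_j$. Set $\varepsilon_k=0$ if $S_kU_k<0$ and the fractional part of $Q_i$ lies in $[R^{-1/8},2R^{-1/8}]$ for some $i$ with $j+2R-R^{3/4}\le i\le k$. Otherwise set $\varepsilon_k=\xi_k$. The latter choice also applies if there has been no crossing or if $R\le1$.

The energy lost at a crossing depends on how far the iterate overshoots zero. The gate selects the overshoot with the least loss, while suppressing a vanishing fraction of the noise.

### 4.1 Lemmas for the motion between crossings

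In this subsection $C=\mathbb R$ and $0<p\le1$.

**Lemma 5.** *Fix $\lambda\in(0,1)$ and $s\ge1$. Suppose that $I_j\le j^\lambda$ and that $R=R_j$ is large. There is a stopping time $\tau\in(j,j+3R]$ with the following properties, uniformly as $R\to\infty$.*

*(a) $I_i=(1+o(1))I_j$ for $j\le i\le\tau$. The time $\tau$ is a crossing, except with conditional probability at most $2\exp(-R^{1/5}/c)$.*

*(b) If $j$ is a crossing, then*
$$\mathbb E_jI_\tau^s=I_j^s+sI_j^{s-1}R\Big(\frac{2s+1}3\sigma^2-\ell+o(1)\Big).$$

We call the interval $[j,\tau]$ a *flight*.

*Proof.* Count time from $j$ and condition on the past. By reflection assume $S_0=1$; only weak sign inequalities will be used. For $i\le3R$, (11) gives $U_i=O(R)$ and $X_i=O(R^2)$. Since $R^2/j\to0$,
$$U_{i+1}=U_i-g_i+o(1/R),\qquad X_{i+1}=X_i+U_i-2g_i+o(1).\tag{12}$$

Let $\tau$ be the first $i\ge1$ that is a crossing or satisfies $|\sum_{l<i}\varepsilon_l|>R^{3/5}$. Summing (12) gives, for $i\le\min\{\tau,3R\}$,
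$$U_i=U_0-i+O(R^{3/5}),\qquad X_i=\tfrac12\big(R^2-(U_0-i)^2\big)+O(R^{8/5}).\tag{13}$$
We have $|U_0|\le R+3/2$, and $X_i\ge0$ before $\tau$. Hence $\tau\le2R+O(R^{3/5})$. Since $X_\tau\ge-O(R)$, we also get $I_i=I_0+O(R^{8/5})$ for $i\le\tau$. The maximal Azuma–Hoeffding inequality bounds the probability that $\tau$ is not a crossing. This proves (a).

*The energy balance.* Suppose time $0$ is a crossing. In the original indexing, $x_j-x_{j-1}=\alpha_jU_j-\alpha_{j-1}g_{j-1}$ and $x_{j-1}\le0$. So $0\le X_0\le U_0+O(1)$, which implies $U_0=R+O(1)$. Thus $X_i$ increases for $i\le\min\{\tau,R/2\}$. If $\tau$ is a crossing, (13) now gives
$$\tau=2R+O(R^{3/5}),\qquad U_\tau=-R+O(R^{3/5}).$$

Define $\tilde I_i,\tilde R_i,\tilde Q_i$ by replacing $S_i$ with $1$ and $|X_i|$ with $X_i$. They agree with $I_i,R_i,Q_i$ before the crossing. Direct substitution in (12) gives
$$\tilde I_{i+1}-\tilde I_i=-(U_i-\tfrac12)\varepsilon_i+\tfrac12\varepsilon_i^2+o(1)\qquad(i<\tau).\tag{14}$$
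The predicted crossing time $t_i=i+\tilde Q_i$ therefore satisfies
$$t_{i+1}-t_i=-\frac{\tilde Q_i}{\tilde R_i}\varepsilon_i+O(1/R),\qquad\frac{\tilde Q_i}{\tilde R_i}=\frac{2R-i}R+O(R^{-2/5}).\tag{15}$$
From time $i_0=\lceil2R-R^{3/4}\rceil$ onward, these increments are $O(R^{-1/4})$.

Suppose $\tau$ is a crossing. The identity $2X_i=\tilde Q_i(2\tilde R_i-\tilde Q_i)$ shows that $\tilde Q_{\tau-1}\ge0\ge\tilde Q_\tau$. The overshoot $\phi=\tau-t_\tau$ thus lies in $[0,1+O(R^{-1/4})]$, and
$$I_\tau-\tilde I_\tau=3U_\tau-2X_\tau=-(3-2\phi+o(1))R.\tag{16}$$
Set $\phi=0$ if $\tau$ is not a crossing.

*The overshoot for independent noise.* Let
$$N=-\sum_{i\ge i_0}\xi_i\frac{(2R-i)_+}R.$$
Outside the exceptional event in (a), the predictable coefficients $\mathbf 1_{\{i<\tau\}}\tilde Q_i/\tilde R_i$ differ from $(2R-i)_+/R$ by $O(R^{-2/5})$. Only $O(R^{3/4})$ indices $i\ge i_0$ are involved, and all coefficients are bounded. The difference of the corresponding martingales has variance $O(R^{3/4-4/5})+o(1)\to0$. By (15),
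$$t_\tau-t_{i_0\wedge\tau}-N\to0\quad\text{in probability}.\tag{17}$$

The variable $N$ is independent of the past at time $i_0$. Its summands are independent, centered and $O(R^{-1/4})$, and its variance has order $R^{1/4}$. Its characteristic function therefore tends to zero at each fixed nonzero argument. By Weyl's criterion, $t_\tau$ is asymptotically uniform modulo one. Hence $\phi$ is asymptotically uniform on $[0,1]$, and $\mathbb E\phi\to1/2$.

*The overshoot for gated noise.* Couple the flight with an independent-noise flight that uses the same $\xi_i$. They coincide until the gate closes. By the central limit theorem, $|N|\to\infty$ in probability. So by (17), with probability tending to one, the independent flight has $|t_{\tau-1}-t_{i_0}|>2$.

Its increments $t_{i+1}-t_i$ are $o(R^{-1/8})$, so the fractional part of $t_i$ must then visit $[R^{-1/8},2R^{-1/8}]$. Since $U_i<0$ for $i_0\le i<\tau$, the gate closes and stays closed for the rest of the flight. By (15), $t_i$ subsequently moves by only $O(R^{-1/4})$ in total. The fractional part of $t_\tau$ thus lies in $[\frac12R^{-1/8},3R^{-1/8}]$, which forces $\phi=1-o(1)$. Hence $\mathbb E\phi\to1$.

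*Conclusion.* In both cases $3-2\mathbb E\phi\to\ell$, and $\varepsilon_i=\xi_i$ for $i<i_0\wedge\tau$. From (13), (14) and (16),
$$\mathbb E(I_\tau-I_0)=(\sigma^2-\ell+o(1))R,$$
$$\mathbb E(I_\tau-I_0)^2=(\sigma^2+o(1))\sum_{i<2R}(R-i)^2=\big(\tfrac23\sigma^2+o(1)\big)R^3.$$
Since $I_\tau/I_0\to1$ uniformly and $I_0=R^2/2$, a second-order expansion of $I_\tau^s$ proves (b). ∎

**Lemma 6.** *Along any trajectory with bounded noise and momentum (10), $|v_k|\le c\alpha_k(1+I_k)$. Conversely, if $v_k=O(k^\lambda\alpha_k)$ with $0<\lambda\le1$, then $I_k=O(k^\lambda)$.*

*Proof.* The first claim follows from $v_k=\alpha_k(X_k-U_k)$. For the second, $d_k=O(k\alpha_k)$, so (10) gives $d_{k+1}-d_k=O(\alpha_k)$. Taking $m=\lceil k^{\lambda/2}\rceil$ in
$$v_{k+m}-v_k=md_k+O(m^2\alpha_k)$$
yields $d_k=O(k^{\lambda/2}\alpha_k)$. Thus $U_k=O(k^{\lambda/2})$ and $X_k=O(k^\lambda)$. ∎

### 4.2 The exact almost sure rate

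**Theorem 7.** *In the example above, assume (10) and $0<p<1$, and let $C=\mathbb R$ or $C=[-b,b]$ with $b>0$. Define*
$$p_\ell=\frac{2\sigma^2}{3\ell\mu^2-\sigma^2}\quad\text{if }\sigma^2<\ell\mu^2,\qquad p_\ell=1\quad\text{otherwise}.$$
*For every initial condition the following hold.*

*(i) If $p<p_\ell$, then almost surely $v_k\not\to0$. If also $C=\mathbb R$, then $(v_k)$ is almost surely unbounded.*

*(ii) If $p>p_\ell$, then almost surely on the event $\{v_k\to0\}$,*
$$\limsup_{k\to\infty}\frac{\log|v_k|}{\log k}=p_\ell-p.$$

*Proof.* First let $C=\mathbb R$.

*Lower bound.* Fix $0<\lambda<p_\ell$ and $s\in(1/p_\ell,1/\lambda)$. Then $(2s+1)\sigma^2/3>\ell$. For a large $H$, set $\Psi_j=(I_j^s-H^s)_+$ at crossings and $\Psi_j=0$ at other times.

We claim that for large $j$ with $I_j\le j^\lambda$ there is a stopping time $\tau$ such that
$$0<\tau-j\le c(1+R_j),\qquad I_\tau\le c(1+I_j),\qquad\mathbb E_j\Psi_\tau\ge\Psi_j+(1+R_j)/c.\tag{18}$$
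If $j$ is a crossing and $I_j\ge H$, this follows from Lemma 5(a) and (b). If $j$ is not a crossing and $I_j\ge2H$, it follows from Lemma 5(a).

In the remaining case $I_j<2H$ and $\Psi_j=0$. Wait a fixed large number $m$ of steps. With probability $(\sigma^2/2M^2)^m$, all the samples $\xi_i$ in these steps equal $-M\operatorname{sgn}U_j$, where $\operatorname{sgn}0=1$. Each such step increases $|U|$ by at least $1/2$. This is also true when the gate is closed, because then $S_iU_i<0$. So $I_{j+m}\ge2H$ with probability bounded below. Appending one flight in that event proves (18).

Starting at time $k$, iterate (18) until an endpoint has $I>k^\lambda$. Unless this already holds at time $k$, we have $\Psi=O(k^{\lambda s})$ at all these endpoints. By optional stopping, the expected elapsed time is $O(k^{\lambda s})=o(k)$. Hence
$$\mathbb P\Big(\max_{k\le j\le2k}I_j>k^\lambda\Big)\to1.$$
Almost surely this event occurs for infinitely many $k$. Letting $\lambda\uparrow p_\ell$ and using Lemma 6 gives
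$$\limsup_{k\to\infty}\frac{\log|v_k|}{\log k}\ge p_\ell-p\quad\text{almost surely}.$$
This proves (i) and half of (ii).

*Upper bound.* Fix $p_\ell<\lambda<p<\lambda'<1$ and $s\in(1/\lambda,1/p_\ell)$. Now let $\Psi_j=I_j^s$ at crossings and $\Psi_j=2I_j^s$ at other times. For large $H$, Lemma 5 shows that every flight starting with $H\le I_j\le j^{\lambda'}$ decreases $\Psi$ by at least one in conditional mean.

On $\{v_k\to0\}$, Lemma 6 gives $I_k\le k^{\lambda'}$ eventually. The Robbins–Siegmund lemma, applied along consecutive flights, shows that on this event $I_k<H$ infinitely often.

From a time $j$ with $I_{j-1}<H\le I_j$, run flights until an endpoint has $I<H$ or $I>j^\lambda/2$. Since $I_j$ is bounded by a constant, the second outcome has probability $O(j^{-\lambda s})$. In the first outcome, $I\le j^\lambda$ throughout, by Lemma 5(a). By the Borel–Cantelli lemma, almost surely on $\{v_k\to0\}$ we have $I_k\le k^\lambda$ eventually. Letting $\lambda\downarrow p_\ell$ and using Lemma 6 proves (ii).

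*The interval.* For each integer $m$, consider the run that is projected before time $m$ and unprojected afterwards. The arguments above apply to each of these countably many runs. On $\{v_k\to0\}$ the projected run coincides with one of them. Both conclusions follow. ∎

## 5 Examples at the remaining boundaries

**Theorem 8.** *Let $h(x)=\mu|x|$ and $r=0$.*

*(i) Let $C=\mathbb R$, $\varepsilon_k=0$, $\theta_k\equiv1$ and $3/4<p\le1$. If $v_0=v_1$ and $|v_1|/(a\mu)$ is large enough, then $(v_k)$ is unbounded.*

*(ii) Let $C=[-b,b]$, $\varepsilon_k=0$, $\theta_k\equiv1$ and $p=1$. If $v_0=v_1=b$ and $b/(a\mu)$ is large enough, then $|v_k|=b$ infinitely often.*

*(iii) Let $C=\mathbb R$ or $[-b,b]$ with $b>0$, and let $\theta_k\equiv\theta>1$ and $p>0$. For the independent noise of Section 4 with any $\sigma>0$, almost surely $v_k\not\to0$.*

*Proof.* Take $\mu=1$.

(i) Put $V_k=\frac12U_k^2+|X_k|$. By (11), $(X_{k+1},U_{k+1})=\rho_k(X',U')$, where $U'=U_k-S_k$ and $X'=X_k+U_k-2S_k$. Using $|X'|\ge S_kX'$, we obtain
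$$V_{k+1}\ge V_k-\tfrac32+(\rho_k-1)(U'^2+|X'|).\tag{19}$$
Also,
$$X'U'=X_kU_k+U_k^2-|X_k|-3S_kU_k+2.$$

Set $Z_k=V_k-\frac p{3k}X_kU_k$, and suppose $Kk\le V_k\le k^2/K$. As $K\to\infty$, we have $Z/V\to1$ at both times $k$ and $k+1$, and
$$Z_{k+1}-Z_k\ge\frac pk(U_k^2+|X_k|)-\frac p{3k}(U_k^2-|X_k|)-o\Big(\frac{V_k}k\Big)=\Big(\frac{4p}3-o(1)\Big)\frac{V_k}k.$$
Fix $\beta\in(1,4p/3)$. Choose $K$ so large that in this region $Z_{k+1}\ge(1+1/k)^\beta Z_k$, and $V/2\le Z\le2V$ at both times.

We claim that, for a large fixed $k_0$,
$$V_m\ge4Km\ \text{ for some }m\ge k_0\quad\Longrightarrow\quad V_k/k\to\infty.\tag{20}$$
As long as $V_k\le k^2/K$, induction gives $V_k\ge\frac14V_m(k/m)^\beta\ge Kk$. If the sequence exceeds $k^2/K$ and returns below it at time $m'$, then (19) gives $V_{m'}\ge m'^2/(2K)\ge4Km'$. The induction restarts and yields $V_k\ge k^\beta/(8K)$ until the next exit. This proves (20).

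By (19), $V_{k_0}\ge|v_1|/a-\frac32k_0$, so (20) applies. A bounded sequence $(v_k)$ would have $V_k=O(k^p)$ by Lemma 6, which is a contradiction.

(ii) Suppose $m$ is the last time with $|v_m|=b$. From then on the projection is inactive, and
$$V_m\ge\tfrac12U_m^2+bm/a-|U_m|\ge bm/a-\tfrac12.$$
For large $b/a$, (19) shows that (20) applies at time $\max\{m,k_0\}$. As in (i), this contradicts boundedness.

(iii) Let $C=\mathbb R$, so that $d_{k+1}=\theta d_k-\alpha_kg_k$. Fix an integer $m\ge2(1+M)/(\theta-1)$. Almost surely, some block of $m$ samples consists entirely of the value $-M\operatorname{sgn}d$, where $d$ is the increment at the start of the block. At the end of that block $|d_k|\ge m\alpha_k$. From then on $|d_{k+1}|\ge\frac{1+\theta}2|d_k|$ for every value of the noise. The interval is handled as in Theorem 7. ∎

**Corollary 9.** *Fix $\mu,\sigma>0$ and $p\in(0,1]$, and put $p_*=1$ if $\sigma\ge\mu$. Without constraints, if $p<p_*$ or $p>3/4$, some instance of Assumption 2 with $\theta_k\equiv1$ almost surely fails to converge to $x^*$. The same holds for compact $C$ if $p<p_*$ or $p=1$. In the ranges of Theorem 4, some instance attains equality in (9) almost surely.*

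*Proof.* We have $p_1=p_*$. Apply Theorem 7 with gated noise, together with Theorems 4 and 8. ∎

## 6 Conclusion

At a sharp minimum, and under Assumption 2, the restriction $\theta_k\le d<1$ of [2] can be relaxed to $\theta_k\le1$, and no further. Two effects then determine the admissible exponents $p$.

1. **Rare excursions set the lower limit.** The noise drives the rescaled energy as high as $k^{p_*+o(1)}$, and the step size must decay faster than this grows.

2. **Shrinking steps set the upper limit.** As the restoring force weakens, the oscillations widen. Without constraints this can cause divergence for $p>3/4$, even with no noise.

The endpoints $p=p_*$ and, without constraints, $p=3/4$ remain open. So do explicit subgradient steps on functions with kinks away from the minimizer. For independent noise we have the exact rate on the event of convergence, but we have shown that this event has probability one only in the range of Theorem 4.
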